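# A POLYNOMIAL GAP BETWEEN SORTING AND ISOTONIC PROJECTION IN HIGH-DIMENSIONAL PRIVATE QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private linear quantile regressions fitted at many levels often cross, and the usual repair is to sort their predictions. We determine how accurate this approach can be in high dimension. Consider $n$ records under $\mu$-Gaussian differential privacy with $1/n\le\mu\le1$. Features, responses, and comparison coefficients have norm at most one, and the dimension is at least $2n\mu+2$. Every learner that releases linear coefficients and then reorders its predictions has worst-case excess pinball risk $\Omega((n\mu)^{-4/9})$ over a continuum of levels, even when the linear quantile model is correct. Separate fits with an evenly divided budget attain this rate. Replacing sorting by isotonic projection gives $O((n\mu)^{-1/2})$ for any number of levels, which is optimal among all learners. We also give dimension-dependent bounds. For possibly misspecified models, the lower bound for sorting extends to $(\varepsilon,\delta)$-privacy with $\delta\le1/n$.

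## 1 INTRODUCTION

A private predictor that answers requests at every quantile level must serve all of them from one privacy budget. DP-ShareQ (Anonymous, 2027) addresses this by sharing input effects across levels. Sharing lowers the number of noisy coefficients, but it forces the same quantile gaps at every input. That study closes by proposing to let the gaps depend on the input while keeping the reduction in noise.

All five methods it evaluates have a common form. They release a coefficient vector for each level, evaluate these vectors at an input, and clip and sort the results. We ask how far any method of this form can be improved, whatever its objective, basis, or noise calibration.

For a continuum of levels, bounded data, and Gaussian differential privacy (GDP), the best dimension-free rate of such a method is $(n\mu)^{-4/9}$. One level can be learned at rate $(n\mu)^{-1/2}$. The lower bound holds on populations whose true conditional quantiles are exactly linear and never cross. Within this class of methods, unrestricted input-dependent gaps therefore have a polynomial privacy cost in the worst case. The output-perturbation baseline that DP-ShareQ outperforms in experiments already attains the optimal exponent.

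Sorting is the main obstacle to proving this bound. A sorted predictor is nonlinear in the input, and the coefficients stored at a level need not estimate anything about that level. We use an integration-by-parts identity to recover useful coefficients from the unordered predictions.

The other standard repair escapes the bound. Isotonic projection averages adjacent predictions that violate the ordering, which cancels the extra noise caused by dividing the budget. It achieves $(n\mu)^{-1/2}$ with no logarithmic factor and no approximation cost of sharing.

## 2 Rearranged Linear Models for Conditional Quantiles

We observe $n$ i.i.d. records $(x_i,y_i)$ from a population $P$. The feature vector $x\in\mathbb R^p$ has norm at most one and constant first coordinate $1/2$. The response satisfies $|y|\le1$. Neighboring datasets differ by replacing one record. Throughout,

$$1/n\le\mu\le1,\qquad N=n\mu,$$

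and $c,C$ denote positive universal constants.

**Levels and risk.** Fix a band $B=[a,1-a]$ with $0\le a\le1/4$. For finite $m$, divide $B$ into $m$ equal cells and let $\nu$ be uniform on their midpoints. For $m=\infty$, let $\nu$ be uniform on $B$. With $\rho_\tau(z)=z(\tau-\mathbf 1\{z<0\})$, the excess risk of a predictor $q$ is

$$\mathcal E_P(q)=\int\big[\mathbb E\rho_\tau\{Y-q(X,\tau)\}-v(\tau)\big]\,d\nu(\tau),\qquad v(\tau)=\min_{\|\beta\|\le1}\mathbb E\rho_\tau(Y-X^\top\beta).\tag{1}$$

We call $P$ *correctly specified* if there are coefficients with $\|\beta^*(\tau)\|\le1$ such that $x^\top\beta^*(\tau)$ is a conditional $\tau$-quantile of $Y$ for almost every $(x,\tau)$. Equation (1) is then the excess over the true quantile function.

**Rearranged linear learners.** Such a learner privately releases a measurable curve $\widehat\beta:B\to\mathbb R^p$, with no restriction on its norm or smoothness. Its predictor $\widehat q$ is jointly measurable and satisfies, for every $x$,

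$$\widehat q(x,\tau)\ \text{ and }\ x^\top\widehat\beta(\tau)\ \text{ have the same law when }\tau\sim\nu.\tag{2}$$

Predictions may then be clipped to $[-1,1]$. Condition (2) allows sorting, leaving the predictions unchanged, or any other input-dependent reordering.

The class includes linear quantile regression on private synthetic data. For $a=0$ and $m=\infty$, it includes every learner that releases a distribution of coefficients $\beta$ and predicts with the law of $x^\top\beta$, such as an ensemble of linear models with additive noise. The integrated loss is then half the continuous ranked probability score (Gneiting & Raftery, 2007).

## 3 Private Learning from Separate Fits

For an integer $r\le m$, split $B$ into consecutive blocks $I_1,\dots,I_r$ with endpoints $a=t_0<\dots<t_r=1-a$. If $m=\infty$, the blocks have equal length. Otherwise each contains $\lfloor m/r\rfloor$ or $\lceil m/r\rceil$ cells. Thus $\nu_k=\nu(I_k)\in[1/(2r),2/r]$. Let $\tau_k$ be the mean of $\nu$ on $I_k$. We fit one vector $\widehat\beta_k$ at level $\tau_k$ and use it throughout $I_k$.

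### 3.1 TWO STANDARD FITS

**Output perturbation.** For $\lambda>0$ and $\sigma=2/(\lambda N)$, set

$$\check\beta_k=\arg\min_\beta\Big\{\frac1n\sum_i\rho_{\tau_k}(y_i-x_i^\top\beta)+\frac\lambda2\|\beta\|^2\Big\},\qquad \widehat\beta_k=\check\beta_k+Z_k,\tag{3}$$

with independent $Z_k\sim\mathcal N(0,r\sigma^2I_p)$.

**Gradient perturbation.** At each level, run $T=n^2$ steps of full-batch subgradient descent from zero, projecting onto the unit ball. Add independent $\mathcal N(0,4TrN^{-2}I_p)$ noise to each average subgradient. Choose the step size $\eta$ so that $\eta T=(1/n+pr/N^2)^{-1/2}$, and return the average iterate.

**Proposition 1** (Private separate fits). *Both releases $(\widehat\beta_1,\dots,\widehat\beta_r)$ are $\mu$-GDP.*

### 3.2 TWO REPAIRS FOR CROSSING

At an input $x$, sorting puts the predictions in increasing order and satisfies (2). Isotonic projection, written $\mathrm{iso}$, replaces $(x^\top\widehat\beta_k)_{k\le r}$ by the nearest nondecreasing vector in Euclidean distance. It generally violates (2). On equally weighted levels, neither operation increases the total pinball loss (Fakoor et al., 2023).

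## 4 Statistical Guarantees for the Two Repairs

### 4.1 The limit of rearranged linear learners

Define

$$\Psi=\min\Big\{\frac{\sqrt{pm}}{N},\ \frac{m^{1/4}}{\sqrt N},\ \Big(\frac{\sqrt p}{N}\Big)^{4/5},\ N^{-4/9}\Big\}.\tag{4}$$

**Theorem 2** (Lower bound under rearrangement). *Suppose $p\ge4$ and $p\ge\min\{m,N^{1/3}\}$.*

*(i) For every $\mu$-GDP rearranged linear learner, some correctly specified $P$ has $\mathbb E\,\mathcal E_P(\widehat q)\ge c\Psi$.*

*(ii) For every $(\varepsilon,\delta)$-differentially private rearranged linear learner with $\varepsilon=\mu$ and $\delta\le1/n$, some $P$, possibly misspecified, has $\mathbb E\,\mathcal E_P(\widehat q)\ge c\Psi$.*

**Proposition 3** (Risk of separate fits). *For all $p$ and $m$, one of the fits in Section 3.1, with data-independent settings, satisfies $\mathbb E\,\mathcal E_P(\widehat q)\le C(n^{-1/2}+\Psi)$ for every $P$, with or without sorting.*

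Under the dimension condition of Theorem 2, the bounds match whenever $\Psi\ge n^{-1/2}$. Joint training then improves on an even division of the budget by at most a constant factor within this class.

**The coefficient count.** Anonymous (2027) motivates sharing by comparing coefficient counts in an upper bound. When the first term in (4) is smallest, Theorem 2 shows that the count $pm$ is necessary for rearranged linear learners. The last two terms take over when it becomes cheaper to fit fewer than $m$ levels.

### 4.2 Isotonic projection

**Theorem 4** (Risk after isotonic projection). *Use Equation (3) with $\lambda=N^{-1/2}$. Take $r=m$ if $m$ is finite, and any $r\ge N^{1/4}$ otherwise. For every $p$ and $P$, the isotonic projection $\widehat q_{\mathrm{iso}}$ satisfies*

$$\mathbb E\,\mathcal E_P(\widehat q_{\mathrm{iso}})\le 23/\sqrt N.$$

*If $p\ge2N+2$, every $\mu$-GDP learner has expected excess risk at least $1/(28\sqrt N)$ on some correctly specified population.*

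**Corollary 5** (Separation). *Let $p\ge2N+2$. The $\mu$-GDP minimax excess risks have the following orders, both over all populations and over correctly specified ones.*

| Learners | $m$ levels | Continuum of levels |
|---|---|---|
| Rearranged linear | $\min\{m^{1/4}N^{-1/2},\,N^{-4/9}\}$ | $N^{-4/9}$ |
| Unrestricted | $N^{-1/2}$ | $N^{-1/2}$ |

Indeed, for $p\ge N$ the first row equals $\Psi$, and $\Psi\ge N^{-1/2}\ge n^{-1/2}$.

## 5 The Hard Example

In this section and Appendices A.3 and A.4, we double features and coefficients and multiply responses by four. Risks are multiplied by four, and clipping is to $[-4,4]$.

Fix integers $1\le r\le\min\{m,d\}$ with $r+d+2\le p$, a weight $\alpha\le1/2$, and a matrix $\Theta\in[-1,1]^{d\times r}$. Features lie in $\mathbb R\times\mathbb R\times\mathbb R^r\times\mathbb R^d$ and are padded with zeros. The population $P_\Theta$ has two types of record.

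**Staircase records** have probability $1-\alpha$. Draw $U\in[-1,1]^r$ with independent coordinates of density $\frac{15}{16}(1-z^2)^2$. Independently draw $K\in\{1,\dots,r\}$ with $\mathbb P(K\le k)=t_k$ for $1\le k<r$. Set

$$x=\Big(1,\,1,\,\frac U{4r},\,0\Big),\qquad y=\frac{4K+U_K}{4r}.$$

**Flat records** have probability $\alpha$. Draw $J$ uniformly from $\{1,\dots,d\}$. Given $J$, draw $V\in\{-1,1\}^r$ with independent coordinates of means $\Theta_{Jk}$. Set

$$x=\Big(1,\,0,\,\frac V{\sqrt d},\,e_J\Big),\qquad y=0.$$

On block $I_k$, we compare with the coefficients

$$\beta^*_k=\Big(0,\ \frac kr,\ e_k,\ -\frac{\Theta e_k}{\sqrt d}\Big).\tag{5}$$

Features and these coefficients have norm at most two, as required. On staircase records, (5) predicts $(4k+U_k)/(4r)$, which is the true conditional quantile. On flat records, it predicts $(V_k-\Theta_{Jk})/\sqrt d$. If $\Theta$ is a sign matrix, this is zero, so $P_\Theta$ is correctly specified.

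**Why the example is hard.** Ignoring the effect of $U$ costs order $r^{-2}$ on staircase records. Modeling it requires a new input direction on each block. These directions make predictions on flat records oscillate with amplitude $d^{-1/2}$. Canceling the oscillation with linear coefficients requires learning $\Theta$, which privacy prevents. Sorting preserves the size of the oscillation, whereas isotonic projection averages it away.

## 6 Related Work

Linear quantile regression is due to Koenker & Bassett (1978). Chernozhukov et al. (2010) analyze sorting, and Fakoor et al. (2023) prove that both repairs weakly improve pinball loss. Theorem 4 strengthens the latter inequality to one that cancels noise. Its proof uses the threshold patterns with which Anonymous (2027) bounds gradient sensitivity. Isotonic denoising of private counts goes back to Hay et al. (2010).

For one level, Chen & Chua (2023) obtain the rate of private stochastic convex optimization. For one Lipschitz loss on linear predictors, the dimension-free rate has exponent $1/2$ (Jain & Thakurta, 2014; Song et al., 2021; Arora et al., 2022). Our single-level fits and our use of one-hot groups follow this literature and Bassily et al. (2020).

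Without covariates, many quantiles cost only a polylogarithmic factor more than one (Kaplan et al., 2022). Ullman (2015) gives private algorithms for many convex problems, with bounds depending on the size of the data universe. Bun et al. (2016) prove polynomial lower bounds for learning many concepts, where each record has a separate label for each concept. Here all levels share one scalar response. We know of no earlier private lower bound that covers sorted linear predictors.

Our privacy lemma uses known techniques: the information bound of Bun & Steinke (2016), and fingerprinting (Bun et al., 2014) with the beta prior of Steinke & Ullman (2017). The score identity we use underlies average-derivative estimation (Stoker, 1986). The new parts of the lower bound are the example and the decoding argument in Lemma 8.

## 7 Limitations and Conclusion

These are worst-case rates, and the lower-bound constants are small. They do not conflict with the empirical gains from sharing. The hard populations have atoms, and their linear quantile curves are ordered on the private support of the input but not on the whole public domain. Density bounds or ordering on the whole domain may allow better rates.

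We do not determine the rate for rearranged learners when $\Psi<n^{-1/2}$ or when the dimension condition fails. We also leave open whether Theorem 2(ii) holds under correct specification.

For high-dimensional bounded data under GDP, no choice of private coefficients lets sorting improve on the exponent $4/9$ over a continuum of levels. Isotonic projection of separate fits reaches the optimal exponent $1/2$.

## A PROOFS OF THE MAIN GUARANTEES

We first show that a private output has little correlation with $\Theta$. We then turn an accurate rearranged predictor into a highly correlated output. The upper bounds follow.

### A.1 Standard facts and privacy

We use the following results.

1. **GDP** (Dong et al., 2022). Adding $\mathcal N(0,s^2I)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/s)$-GDP. Parameters compose adaptively in Euclidean norm. A $\mu$-GDP mechanism is $k\mu$-GDP for changes of $k$ records, so the two output laws have Kullback–Leibler divergence at most $k^2\mu^2/2$.
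2. **Stability** (Bousquet & Elisseeff, 2002). Suppose that, with shared randomness, replacing a record changes the output's loss at every point by at most $s$. Then its expected population risk exceeds its expected empirical risk by at most $s$.
3. **Random matrices** (Vershynin, 2018, Theorem 4.4.5, integrated). A $d\times r$ matrix with independent centered entries in $[-1,1]$ has expected squared operator norm at most $C(d+r)$.
4. **Isotonic projection** (Barlow et al., 1972). The partial sums of $\mathrm{iso}(q)$, indexed by $0,\dots,r$, form the greatest convex minorant of the partial sums of $q$.

*Proof of Proposition 1.* Each record loss is convex and 1-Lipschitz in $\beta$. Strong convexity gives $\check\beta_k$ sensitivity at most $2/(\lambda n)$, so each release in (3) is $(\mu/\sqrt r)$-GDP. An average subgradient has sensitivity at most $2/n$, so each of the $Tr$ gradient steps is $(\mu/\sqrt{Tr})$-GDP. Composition proves both claims. □

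### A.2 Privacy limits correlation

Write $\langle\Theta,A\rangle=\sum_{j,k}\Theta_{jk}A_{jk}$.

**Lemma 6** (Correlation). *Let $\Theta$ have i.i.d. entries. Given $\Theta$, draw $n$ independent records. With probability $\alpha\in(0,1]$, a record is a fixed function of a pair $(J,V)$ drawn as in Section 5. Otherwise it comes from a law not depending on $\Theta$. Let a mechanism output $A\in[-1,1]^{d\times r}$.*

*(i) If the entries of $\Theta$ are uniform signs and the mechanism is $\mu$-GDP, then $\mathbb E\langle\Theta,A\rangle\le\alpha n\mu\sqrt r$.*

*(ii) If the entries have density proportional to $(1-\theta^2)^{\kappa-1}$ with $\kappa>0$, and the mechanism is $(\varepsilon,\delta)$-private with $\varepsilon\le1$, then $\mathbb E\langle\Theta,A\rangle\le\alpha n(\varepsilon\sqrt r+2r\delta)/\kappa$.*

*Proof.* Fix $j$, and let $\theta$ and $A_j$ be the $j$th rows of $\Theta$ and $A$. Condition on which records have $J=j$ and on all the other records. This does not change the law of $\theta$. Let $n_j$ be the number of records with $J=j$. Since $\mathbb E\sum_jn_j=\alpha n$, it suffices to bound $\mathbb E\,\theta^\top A_j$ by the appropriate multiple of $n_j$.

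(i) Let $A'$ be the output after replacing these $n_j$ records by a fixed record. It is independent of $\theta$, so $\mathbb E\exp(s\,\theta^\top A'_j)\le e^{s^2r/2}$. By Fact 1, the divergence of the law of $(\theta,A)$ from that of $(\theta,A')$ is at most $n_j^2\mu^2/2$. The Donsker–Varadhan inequality gives

$$\mathbb E\,\theta^\top A_j\le\inf_{s>0}\Big(\frac{n_j^2\mu^2}{2s}+\frac{sr}2\Big)=n_j\mu\sqrt r.$$

(ii) Let $V_1,\dots,V_{n_j}$ be the sign vectors of these records. Their likelihood is $\prod_{i,k}(1+V_{ik}\theta_k)/2$. Thus $h_k(\theta)=\mathbb E[A_{jk}\mid\theta]$ is a polynomial, and

$$(1-\theta_k^2)\,\partial_kh_k(\theta)=\mathbb E\Big[A_{jk}\sum_i(V_{ik}-\theta_k)\,\Big|\,\theta\Big].$$

For every polynomial $h$, integration by parts under the prior gives

$$\mathbb E[(1-\theta_k^2)\,\partial_kh]=2\kappa\,\mathbb E[\theta_kh].\tag{6}$$

Hence $2\kappa\,\mathbb E\,\theta^\top A_j=\sum_i\mathbb E\,(V_i-\theta)^\top A_j$.

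Fix $i$, and now let $A'$ be the output after replacing only record $i$ by a fixed record. Put $Z=(V_i-\theta)^\top A_j$ and $Z'=(V_i-\theta)^\top A'_j$. Both lie in $[-2r,2r]$. Given $\theta$, the vector $V_i$ is independent of $A'$. So $Z'$ has mean zero and variance at most $r$, and $\mathbb EZ'_+=\mathbb EZ'_-\le\sqrt r/2$.

Apply privacy to tail events, conditionally on $\theta$ and the data, and integrate:

$$\mathbb EZ_+\le e^\varepsilon\,\mathbb EZ'_++2r\delta,\qquad \mathbb EZ_-\ge e^{-\varepsilon}\,\mathbb EZ'_--2r\delta.$$

Therefore $\mathbb EZ\le\sqrt r\sinh\varepsilon+4r\delta\le2\varepsilon\sqrt r+4r\delta$. Summing over $i$ proves the claim. □

### A.3 Decoding a rearranged predictor

**Lemma 7** (Risk and displaced levels). *Suppose the CDF $F$ of $Y$ takes values in $\{0,t_1,\dots,t_{r-1},1\}$, and let $q^*$ be its quantile function. For a bounded measurable $q:B\to\mathbb R$, put*

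$$G(z)=\nu\{\tau: z\text{ lies strictly between }q(\tau)\text{ and }q^*(\tau)\}.$$

*Then*

$$\int\big[\mathbb E\rho_\tau\{Y-q(\tau)\}-\mathbb E\rho_\tau\{Y-q^*(\tau)\}\big]\,d\nu\ge\frac1{16}\int_{\mathbb R}G(z)^2\,dz.$$

*Proof.* We first show that $\nu\{|\tau-t|<s\}\le8s$ for every value $t$ of $F$. This is immediate for $m=\infty$, since $B$ has length at least $1/2$. For finite $m$, the point $t$ is a cell boundary or lies outside $B$. If $i\ge1$ midpoints on one side of $t$ are within distance $s$, then $s>(i-\frac12)/(2m)\ge i/(4m)$. Each side therefore has mass at most $4s$.

It follows that every measurable set $S$ satisfies

$$\int_S|\tau-t|\,d\nu\ge\int_0^\infty(\nu(S)-8s)_+\,ds=\nu(S)^2/16.$$

The excess loss at level $\tau$ is the integral of $|F(z)-\tau|$ over $z$ between $q(\tau)$ and $q^*(\tau)$. Exchange the two integrals and apply the last bound with $t=F(z)$. □

Let $q$ be a clipped rearrangement of the predictions of a coefficient curve. Under $P_\Theta$, let $\mathcal S\ge0$ be its integrated excess risk over the true quantiles, conditional on a staircase record. Let $\mathcal F\ge0$ be its integrated risk conditional on a flat record. Define

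$$\Lambda^2=\|\mathbb E_{J,V}VV^\top\|_{\mathrm{op}}\le1+\|\Theta\|_{\mathrm{op}}^2/d.\tag{7}$$

**Lemma 8** (Decoding). *Fix $M\ge1$. There is a measurable map from coefficient curves to matrices $A\in[-1,1]^{d\times r}$, not depending on $\Theta$, such that for every $\Theta$ and every clipped rearrangement,*

$$1-\frac{\langle\Theta,A\rangle}{dr}\le24M\big(\sqrt d\,\mathcal F\big)^{1/2}+102\,\Lambda r\sqrt{\mathcal S}+\frac{5\Lambda^2}M.\tag{8}$$

*Proof.* Absorbing the intercept, write the linear predictions on the two record types as

$$\frac{s(\tau)+U^\top u(\tau)}{4r}\qquad\text{and}\qquad\frac{V^\top u(\tau)-b_J(\tau)}{\sqrt d}.$$

The same vector $u(\tau)\in\mathbb R^r$ appears in both. We usually omit the argument $\tau$.

**Assigning coefficients to blocks.** Let $\varphi$ be continuous, equal to $z$ on $[-1,1]$, zero outside $[-2,2]$, and linear on the two remaining intervals. Put $\varphi_k(z)=\varphi(z-4k)$ for $1\le k\le r$. The supports have disjoint interiors, so $\sum_k|\varphi_k|\le1$ everywhere and $\sum_k|\varphi'_k|\le1$ almost everywhere.

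Let $\gamma_l=4U_l/(1-U_l^2)$ be minus the logarithmic derivative of the density of $U_l$. Direct integration gives $\mathbb E\gamma=0$ and $\mathbb E\gamma\gamma^\top=10I_r$. The density vanishes at $\pm1$, so integration by parts gives $\mathbb E[\gamma f(U)]=\mathbb E\nabla f(U)$ for Lipschitz $f$.

Define $\omega_k=\mathbb E_U\varphi_k'(s+U^\top u)$ if $u\ne0$, and $\omega_k=0$ otherwise. Then

$$\mathbb E_U[\gamma\,\varphi_k(s+U^\top u)]=\omega_ku.\tag{9}$$

The total weight $w=\sum_k|\omega_k|$ satisfies

$$w\le1,\qquad w\|u\|\le\sqrt{10}.\tag{10}$$

For the second bound, take the inner product of (9) with $u/\|u\|$ and sum absolute values over $k$. The sum is at most $\mathbb E|\gamma^\top u|/\|u\|\le\sqrt{10}$.

**Staircase records.** The true quantile on $I_l$ is $q^*=(4l+U_l)/(4r)$, so $\varphi_k(4rq^*)=U_k\mathbf 1\{l=k\}$. The function $z\mapsto\varphi_k(4rz)$ is $4r$-Lipschitz and supported on an interval $W_k\subset[0,3/2]$ of length $1/r$. Clipping does not change its value. By (2),

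$$f_k(U):=\int[\varphi_k(4rq)-\varphi_k(4rq^*)]\,d\nu=\int\varphi_k(s+U^\top u)\,d\nu-\nu_kU_k.$$

Equation (9) now gives

$$\Delta_k:=\int\omega_ku\,d\nu-\nu_ke_k=\mathbb E_U[\gamma f_k(U)].$$

Cauchy–Schwarz in the direction of $\Delta_k$ yields $\|\Delta_k\|^2\le10\,\mathbb Ef_k^2$.

Let $G$ be the function of Lemma 7 at this input. Then $|f_k|\le4r\int_{W_k}G$, so $f_k^2\le16r\int_{W_k}G^2$. The intervals $W_k$ have disjoint interiors, and Lemma 7 gives $\sum_k\mathbb Ef_k^2\le256r\mathcal S$. Consequently,

$$\sum_k\|\Delta_k\|\le\sqrt{2560\,r^2\mathcal S}\le51r\sqrt{\mathcal S}.\tag{11}$$

**Flat records.** Here $q^*=0$. With $h=d^{-1/2}$, the function $G$ at a flat input satisfies $\int_{-h}^hG=\int\min\{|q|,h\}\,d\nu$. Neither clipping nor rearrangement changes this quantity. By Lemma 7 and Cauchy–Schwarz, the loss at this input is at least $(\int_{-h}^hG)^2/(32h)$. Averaging and using Jensen's inequality,

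$$H:=\mathbb E_{J,V}\int\min\{|V^\top u-b_J|,1\}\,d\nu\le6\big(\sqrt d\,\mathcal F\big)^{1/2}.\tag{12}$$

Let $\bar b_j$ be $wb_j$ clipped to $[-M,M]$. Clipping to this interval is 1-Lipschitz and moves a number $z$ by $(|z|-M)_+\le z^2/(4M)$. Since $w\le1$,

$$|wV^\top u-\bar b_J|\le\min\{|V^\top u-b_J|,2M\}+\frac{(wV^\top u)^2}{4M}.$$

Equations (7) and (10) imply

$$\mathbb E_{J,V}\int|wV^\top u-\bar b_J|\,d\nu\le2MH+\frac{5\Lambda^2}{2M}.\tag{13}$$

**The decoder.** Put $b'_{jk}=\int(\omega_k/w)\,\bar b_j\,d\nu$, with $0/0=0$. Let $A_{jk}$ be $b'_{jk}/\nu_k$ clipped to $[-1,1]$. These quantities depend only on the coefficient curve. Since $\sum_k|\omega_k/w|\le1$,

$$\int|wV^\top u-\bar b_J|\,d\nu\ \ge\ \sum_k\big|V^\top(\nu_ke_k+\Delta_k)-b'_{Jk}\big|\ \ge\ \sum_k\Big\{\frac{1-V_kA_{Jk}}{2r}-|V^\top\Delta_k|\Big\}.$$

The last step uses $\nu_k\ge1/(2r)$ and $|V_k-b'_{Jk}/\nu_k|\ge|V_k-A_{Jk}|=1-V_kA_{Jk}$. The expectation of the right side over $(J,V)$ is at least

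$$\frac12\Big(1-\frac{\langle\Theta,A\rangle}{dr}\Big)-\Lambda\sum_k\|\Delta_k\|.$$

Combining this with (11)–(13) proves (8). □

### A.4 Proof of Theorem 2

Clipping cannot increase the loss, so we may assume that predictions are clipped.

**Parameters.** Define

$$\psi(r)=\min\Big\{\frac{\sqrt{pr}}N,\frac{r^{1/4}}{\sqrt N}\Big\},\qquad r_*=\max\{(N/\sqrt p)^{2/5},N^{2/9}\}\in[1,N^{2/5}].$$

The function $\psi$ is increasing, $\psi(r_*)=r_*^{-2}$, and $\Psi=\psi(\min\{m,r_*\})$. If $p\ge N^{1/3}$, then $r_*\le N^{1/3}\le p$. The hypothesis therefore gives $p\ge\min\{m,r_*\}$.

Set

$$p'=\lfloor(p-2)/2\rfloor\ge p/5,\qquad r=\lfloor\min\{m,r_*,p'\}\rfloor,\qquad d=\min\{p',\lfloor N/\sqrt r\rfloor\}.$$

Since $r^{3/2}\le N$, we have $1\le r\le d$ and $r+d+2\le p$. Also $r\ge\min\{m,r_*\}/10$ and $d\ge\min\{p,N/\sqrt r\}/5$. Hence

$$\frac{\Psi}{\sqrt{50}}\le\frac{\sqrt{dr}}N\le\psi(r)\le\frac1{r^2}.\tag{14}$$

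Draw $\Theta$ from the prior in the corresponding part of Lemma 6. By (7) and Fact 3, $\mathbb E\Lambda^2\le C_0$ for a universal $C_0\ge1$ that does not depend on $\kappa$. Choose

$$M=20C_0,\qquad c_1=(1920C_0)^{-2},\qquad\kappa=\frac{c_1}4,\qquad\alpha=\frac\kappa{12}\cdot\frac{d\sqrt r}N\le\frac12.$$

**One record type has large risk.** The matrix $A$ of Lemma 8 is postprocessing of the private curve. In part (ii), $\delta\le1/n$ and $\sqrt r\le N$ give $r\delta\le\varepsilon\sqrt r$. In both parts, Lemma 6 therefore yields

$$\mathbb E\langle\Theta,A\rangle\le3\alpha N\sqrt r/\kappa=dr/4.$$

Take expectations in (8) over the prior, data, and mechanism. By Cauchy–Schwarz,

$$\frac12\le480C_0\big(\sqrt d\,\mathbb E\mathcal F\big)^{1/2}+102\sqrt{C_0}\,r\,(\mathbb E\mathcal S)^{1/2}.$$

At least one term is $1/4$ or more, so

$$\mathbb E\mathcal F\ge c_1/\sqrt d\qquad\text{or}\qquad\mathbb E\mathcal S\ge c_1/r^2.\tag{15}$$

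**Comparison with (5).** The comparator is exact on staircase records. Its expected loss on flat records is at most

$$\mathbb E|V_k-\Theta_{Jk}|/\sqrt d=\mathbb E(1-\Theta_{11}^2)/\sqrt d.$$

This is zero under the sign prior. Under the beta prior, (6) with $h=\theta_k$ bounds it by $2\kappa/\sqrt d$.

Put $\zeta=\alpha/\sqrt d=\kappa\sqrt{dr}/(12N)$. By (14), $\zeta\le1/(2r^2)$. Returning to the original units and using (15),

$$4\,\mathbb E\,\mathcal E_{P_\Theta}(\widehat q)\ge\tfrac12\,\mathbb E\mathcal S+\alpha\,\mathbb E\mathcal F-2\kappa\zeta\ge(c_1-2\kappa)\zeta=\frac{c_1\zeta}2\ge c\Psi.$$

Some $\Theta$ attains at least this average. In part (i) it is a sign matrix, so $P_\Theta$ is correctly specified. □

### A.5 Proof of Proposition 3

Write $L_\tau(\beta)=\mathbb E\rho_\tau(Y-X^\top\beta)$.

**From fitted levels to the band.** Since $L_\tau$ is affine in $\tau$, the risk of a fixed prediction on $I_k$ is $\nu_k$ times its risk at $\tau_k$. The function $v$ is a minimum of affine functions with slopes in $[-2,2]$, so it is concave and 2-Lipschitz. Let $D_k$ be the decrease of its slope across the interior of $I_k$. Then $\sum_kD_k\le4$.

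On $I_k$, a supporting line at $\tau_k$ exceeds $v$ by at most $|I_k|D_k\le2D_k/r$. Its $\nu$-average on $I_k$ is $v(\tau_k)$. Therefore

$$\sum_k\nu_kv(\tau_k)-\int v\,d\nu\le\frac{16}{r^2}\,\mathbf 1\{r<m\}.\tag{16}$$

The left side vanishes when $r=m$, because each block then contains one level.

**Output perturbation.** Compare $\check\beta_k$ with the population minimizer in the unit ball and apply Fact 2:

$$\mathbb EL_{\tau_k}(\check\beta_k)\le v(\tau_k)+\frac\lambda2+\frac2{\lambda n}.\tag{17}$$

The noise adds at most $\mathbb E|X^\top Z_k|\le2\sqrt r/(\lambda N)$. With $\lambda=r^{1/4}/\sqrt N$, the excess at each fitted level is at most $5r^{1/4}/\sqrt N$.

**Gradient perturbation.** Telescoping squared distances to any point of the unit ball bounds the expected empirical excess by

$$\frac1{2\eta T}+\frac\eta2\Big(1+\frac{4Tpr}{N^2}\Big).$$

Following Bassily et al. (2020), couple the noise on neighboring datasets, and let $s_t$ be the distance between the iterates. Monotonicity of the subgradients of the common records gives $s_{t+1}^2\le s_t^2+4\eta s_t/n+4\eta^2$. Summing and solving the resulting quadratic inequality,

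$$\max_ts_t\le4\eta T/n+2\eta\sqrt T=6\eta T/n.$$

By Fact 2, the population excess at each fitted level is at most

$$\frac1{2\eta T}+7\eta T\Big(\frac1n+\frac{pr}{N^2}\Big)\le8\Big(\frac1{\sqrt n}+\frac{\sqrt{pr}}N\Big).$$

**Choice of $r$.** Take $r=\min\{m,\lceil r_*\rceil\}$ and use the fit with the smaller bound. Then $\psi(r)\le\sqrt2\,\Psi$. If $r<m$, we also have $r^{-2}\le r_*^{-2}=\Psi$. Adding (16) proves the bound, and sorting cannot increase the risk. □

### A.6 Proof of Theorem 4

The blocks now have equal weight. For $q\in\mathbb R^r$, write $\ell(q,y)=r^{-1}\sum_k\rho_{\tau_k}(y-q_k)$.

**Lemma 9** (Noise cancellation). *For all $q,\xi\in\mathbb R^r$ and $y\in\mathbb R$,*

$$\ell(\mathrm{iso}(q+\xi),y)\le\ell(q,y)+g(\xi),\qquad g(\xi)=\max_{0\le l\le r}\frac1r\sum_k(\mathbf 1\{k>l\}-\tau_k)\,\xi_k.$$

*Proof.* Isotonic projection commutes with adding a constant, so assume $y=0$. We have $\rho_\tau(-z)=\max_{b\in\{0,1\}}(b-\tau)z$. Hence $g(z)\le\ell(z,0)$ for every vector $z$, with equality when $z$ is nondecreasing.

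Let $S_l=\sum_{k\le l}z_k$. Summation by parts gives

$$r\,g(z)=(1-\tau_r)S_r-\min_{0\le l\le r}S_l+\sum_{l=1}^{r-1}(\tau_{l+1}-\tau_l)S_l.$$

Passing to the greatest convex minorant preserves $S_r$ and $\min_lS_l$, and it increases no $S_l$. By Fact 4, $g(\mathrm{iso}(z))\le g(z)$. Since $g$ is subadditive,

$$\ell(\mathrm{iso}(q+\xi),0)=g(\mathrm{iso}(q+\xi))\le g(q+\xi)\le\ell(q,0)+g(\xi).\qquad\square$$

**Upper bound.** Fix a test input $x$, and apply Lemma 9 with $q_k=x^\top\check\beta_k$ and $\xi_k=x^\top Z_k$. The $\xi_k$ are independent and centered, with variance at most $r\sigma^2$. Doob's $L^2$ inequality gives

$$\mathbb Eg(\xi)=\frac1r\,\mathbb E\max_l\sum_{k>l}\xi_k\le\frac2r\sqrt{r\cdot r\sigma^2}=\frac4{\lambda N}.$$

Combining this with (16), (17), and $N\le n$,

$$\mathbb E\,\mathcal E_P(\widehat q_{\mathrm{iso}})\le\frac\lambda2+\frac6{\lambda N}+\frac{16}{r^2}\,\mathbf 1\{r<m\}\le\frac{23}{\sqrt N}.$$

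**Lower bound for arbitrary predictors.** Let $d=\lceil2N\rceil\le p-1$, and draw $\Theta\in\{-1,1\}^d$ uniformly. For a uniform index $J$, set $x=(1,e_J)/2$, padded with zeros, and $y=\Theta_J/(2\sqrt d)$. The coefficients $(0,\Theta/\sqrt d)$ have norm one and zero loss at every level, so the population is correctly specified.

Let $\pi(\tau)=\min\{\tau,1-\tau\}$. Its average over $B$ is at least $1/4$, and concavity gives the same bound for the midpoints. Thus $\int\pi\,d\nu\ge1/4$.

At the $j$th input, clip $2\sqrt d\,\widehat q(x,\tau)$ to $[-1,1]$, and let $A_j$ be its average with weights proportional to $\pi\,d\nu$. Since $\rho_\tau(z)\ge\pi(\tau)|z|$, the integrated loss at this input is at least $(1-\Theta_jA_j)/(8\sqrt d)$.

Lemma 6(i) with $r=1$ and $\alpha=1$ gives $\mathbb E\sum_j\Theta_jA_j\le N\le d/2$. The average excess risk is therefore at least $1/(16\sqrt d)$. Since $d\le3N$, this is at least $1/(28\sqrt N)$. □
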